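# Detailed balance singles out the mean-field Ising game among connected pair-interaction games with five or more players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary equilibria of finite-state mean-field games with entropic control cost are known to satisfy detailed balance. We ask when the same holds for finitely many players. For arbitrary energetic costs and any positive discount rate, we prove that a reversible stationary Nash equilibrium exists either at every temperature or at only finitely many. We then classify the connected pair-interaction games with at least five players. The first alternative holds exactly for the mean-field Ising game, up to uniform fields, the sign of the coupling, and relabeling or duplication of states. In every other such game, including the mean-field Potts game with three or more states, all stationary equilibria produce entropy at all but finitely many temperatures. The classification fails for four players, and exceptional temperatures do occur.

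## I. Introduction

Detailed balance is the main link between game theory and equilibrium statistical mechanics. When myopic players revise their actions by the logit rule in a potential game [1], the dynamics is reversible and the potential acts as a Hamiltonian [2]. This holds on every interaction network and for any number of states. Reversibility has also been characterized for simultaneous myopic revisions [3]. Forward-looking players, however, respond to their value functions, and these need not inherit a potential from the running costs.

Mean-field game (MFG) theory [4,5] restores the link for infinite populations. Hiura, Koike, and Kanazawa [6] considered jump processes controlled at a relative-entropy cost. They showed that every stationary MFG equilibrium satisfies detailed balance, and they analyzed a mean-field Ising game as an example. An entropic flip cost was used earlier in a spatially extended Ising game [7]. The detailed balance of Ref. [6] concerns one representative player in a frozen population. It leaves open whether the joint motion of $N$ players is reversible.

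The closest finite-player result that we know is due to Dey [8]. For a two-player linear-quadratic diffusion game, he showed along a selected branch of equilibria that foresight can generate a probability current even when the running costs have a potential. The current vanishes on the exchange-symmetric branch. Guo and Zhang [9] characterized dynamic games that possess a potential on the space of policies. Reversibility is a different condition, since it involves only the equilibrium itself.

Here we determine which games of the type considered in Ref. [6] satisfy detailed balance at finite $N$. Theorem 1 shows that, for arbitrary costs, a reversible stationary equilibrium exists at all temperatures or at finitely many. Theorem 2 decides the alternative for connected pair-interaction games with $N\ge5$: apart from uniform fields and relabeled or duplicated states, only the mean-field Ising game has the first property. In particular, neither a potential nor full exchange symmetry is sufficient. Both theorems hold for every discount rate $r>0$, with no assumption of uniqueness, symmetry, or weak coupling.

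Section II treats general finite-player games. Section III gives the classification and shows that its main restrictions are needed. Section IV contains concluding remarks. The longer proofs are in the Appendices.

## II. General structure

### A. Finite-player game

We use the game of Ref. [6]. Each player $i\in[N]=\{1,\dots,N\}$ has a spin $s_i$ in a set $E$ with $q\ge2$ elements. The player chooses the rates $\lambda_i(\boldsymbol s,s')>0$ of the jumps $s_i\to s'$ as a Markov feedback of the configuration $\boldsymbol s\in E^N$, and minimizes

$$
\mathbb E\int_0^\infty dt\,e^{-rt}\Big[c_i(\boldsymbol S(t))+\frac2\beta\sum_{s'\ne S_i(t)}(\lambda_i\ln\lambda_i-\lambda_i+1)\Big].\tag{1}
$$

The energetic costs $c_i:E^N\to\mathbb R$ and the discount rate $r>0$ are fixed, while the inverse temperature $\beta>0$ varies.

A *stationary Nash equilibrium* is a Markov perfect equilibrium with time-independent feedbacks. It defines an irreducible Markov chain on $E^N$, and we call it *reversible* if this chain satisfies detailed balance. Otherwise its stationary entropy production rate is strictly positive [10].

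### B. Nash equilibria and detailed balance

In an expression attached to player $j$, a prime means that $s_j$ is replaced by a uniformly distributed $s_j'\in E$, and $\mathbb E'$ is the average over $s_j'$. Put $P_jf=\mathbb E'f'$ and $Q_j=1-P_j$. Brackets $\langle\cdot\rangle$ denote the uniform average over all spins. For a family $a=(a_j)$ of functions on $E^N$, define

$$
L_j(a)f=\mathbb E'\big[e^{a_j-a_j'}(f'-f)\big],\qquad \kappa_j(a)=\mathbb E'\big[e^{a_j-a_j'}-1\big].\tag{2}
$$

Let $v_i$ be the value functions, and set $u_i=\beta v_i/2$, $\gamma=r/q$, and $\varepsilon=\beta/(2q)$. By the coupled Hamilton–Jacobi–Bellman equation (Ref. [6], Sec. II C), stationary Nash equilibria correspond to solutions of

$$
\gamma u_i=\varepsilon c_i-\kappa_i(a)+\sum_{j\ne i}L_j(a)u_i,\qquad a_i=Q_iu_i,\tag{3}
$$

with rates $\lambda_i=e^{a_i-a_i'}$.

These rates satisfy detailed balance with respect to $\pi\propto e^{-2V}$ exactly when $a_i-V$ is independent of $s_i$ for each $i$. An equilibrium is therefore reversible if and only if $a$ belongs to the space $\mathcal G$ of families $\nabla V:=(Q_iV)_{i\in[N]}$.

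To test this condition we use the Hoeffding decomposition [11],

$$
f=\sum_{A\subset[N]}f_A,\qquad f_A=\prod_{j\in A}Q_j\prod_{j\notin A}P_j\,f .\tag{4}
$$

We call $f_A$ the component on $A$, and $|A|$ its degree. Then

$$
(Q_iu_i)_i=\nabla V\iff (u_i)_A=V_A\ \text{ whenever } i\in A.\tag{5}
$$

### C. All temperatures or finitely many

The sum $\sum_{j\ne i}L_j(a)$ is a Markov generator, so $R_i(a)=(\gamma-\sum_{j\ne i}L_j(a))^{-1}$ exists. With

$$
X_i(a)=Q_iR_i(a)c_i,\qquad Y_i(a)=Q_iR_i(a)\kappa_i(a),\tag{6}
$$

Eq. (3) becomes

$$
a=\Phi_\varepsilon(a):=\varepsilon X(a)-Y(a).\tag{7}
$$

We call a linear space $W$ of mean-zero functions on $E^N$ *invariant* if both $X$ and $Y$ map $\nabla W$ into itself. Let $\mathcal B$ be the set of $\beta>0$ at which a reversible stationary Nash equilibrium exists.

**Theorem 1.** *For arbitrary costs $c_i$ and any $r>0$, the following are equivalent:*

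1. *$\mathcal B$ is infinite.*
2. *$\mathcal B=(0,\infty)$.*
3. *An invariant space exists.*

*If they fail, the number of elements of $\mathcal B$ is bounded by a constant depending only on $N$ and $q$.*

The proof is in Appendix A. It rests on a feature of the entropic cost: Eq. (7) equates $a$ with a rational function of $\varepsilon$ and the exponentials of $a$. Ax's theorem on functional transcendence [12] then forces a whole affine space around any curve of reversible equilibria to be preserved by every $\Phi_\varepsilon$. This space must contain $a=0$. Thus even a low-temperature branch can be ruled out by a calculation at the uncontrolled process.

### D. Expansion around the uncontrolled process

Let $W$ be invariant, $V\in W$, and $a=\nabla V$. Write $R_i(ta)\kappa_i(ta)=\sum_{n\ge1}t^ny_i^{(n)}$ for small $t$. Then

$$
y_i^{(n)}=R_i(0)Z_i^{(n)},\qquad Z_i^{(n)}=\kappa_i^{(n)}+\sum_{m=1}^{n-1}\sum_{j\ne i}L_j^{(m)}y_i^{(n-m)},\tag{8}
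$$

where

$$
\kappa_j^{(m)}=\frac{\mathbb E'(a_j-a_j')^m}{m!},\qquad L_j^{(m)}f=\frac{\mathbb E'[(a_j-a_j')^m(f'-f)]}{m!}.\tag{9}
$$

With $g=Q_jf$, the first coefficients are $\kappa_j^{(1)}=a_j$ and

$$
\begin{aligned}
\kappa_j^{(2)}&=\tfrac12(1+P_j)a_j^2,\qquad \kappa_j^{(3)}=\tfrac16Q_ja_j^3+\tfrac12a_jP_ja_j^2,\\
L_j^{(1)}f&=-(1+P_j)(a_jg),\\
L_j^{(2)}f&=-\tfrac12Q_j(a_j^2g)-a_jP_j(a_jg)-\tfrac12gP_ja_j^2 .
\end{aligned}\tag{10}
$$

Since $L_j(0)=-Q_j$, the operator $R_i(0)$ multiplies the component on $A$ by $p_{|A\setminus\{i\}|}$, where $p_n:=1/(\gamma+n)$.

Every Taylor coefficient $(Q_iy_i^{(n)})_i$ lies in $\nabla W$. For $n=1$, this says that the map $V\mapsto\sum_{A\ne\emptyset}p_{|A|-1}V_A$ preserves $W$. The $p_n$ are distinct, so $W=\bigoplus_kW_k$, where $W_k$ consists of the elements of pure degree $k$. Equation (5) now gives the following rule.

**(R)** The component $(Z_i^{(n)})_A$ is the same for all $i\in A$. For each $k\ge1$, the sum of these common values over $|A|=k$ belongs to $W_k$.

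## III. Model: pair-interaction games

### A. Definition and classification

A *pair-interaction game* has costs

$$
c_i(\boldsymbol s)=\sum_{j\ne i}K_{ij}(s_i,s_j)\tag{11}
$$

with arbitrary functions $K_{ij}$. No relation between $K_{ij}$ and $K_{ji}$ is assumed. We join $i$ and $j$ by an edge if $K_{ij}$ or $K_{ji}$ is not a sum of one-spin functions. The game is *connected* if this graph is connected.

We call the game a *mean-field Ising game* if, up to additive constants,

$$
c_i=-\tau_i\Big(J\sum_{j\ne i}\tau_j+h\Big)-b\sum_{j\ne i}\tau_j,\qquad J\ne0,\quad h,b\in\mathbb R.\tag{12}
$$

Here $\tau_i=1$ if $s_i\in E_i^+$ and $\tau_i=-1$ otherwise, and $E_1^+,\dots,E_N^+$ are nonempty proper subsets of $E$ of equal size. The model of Ref. [6] is the case $\tau_i=s_i$, $J>0$, $h=b=0$.

**Theorem 2.** *Consider a connected pair-interaction game with $N\ge5$, $q\ge2$, and $r>0$. If it is a mean-field Ising game, it has a reversible stationary Nash equilibrium at every temperature. Otherwise, at all but finitely many temperatures, none of its stationary Nash equilibria is reversible.*

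For example, take $E=\{\pm1\}$ and $c_i=-s_i\sum_{j\neq i}J_{ij}s_j$ on a connected graph with at least five vertices. Then $\mathcal B$ is finite unless $J_{ij}=J\theta_i\theta_j$ for all $i\ne j$ and some signs $\theta_i$. It is therefore finite for nearest-neighbor games on rings and square lattices of this size.

The set $\mathcal B$ is also finite for the mean-field Potts game, $c_i=-J\sum_{j\ne i}\delta_{s_i,s_j}$, with $J\neq0$, $q\ge3$, and $N\ge5$. Indeed, its centered pair kernel has rank $q-1$, whereas that of Eq. (12) has rank one. The stationary MFG equilibria of this game nevertheless satisfy detailed balance at every temperature [6].

### B. Detailed balance in the mean-field Ising game

For the costs (12), let $W^{\rm sym}$ be the space of mean-zero functions of $\sum_j\tau_j$. Take $a\in\nabla W^{\rm sym}$ and put $m_i=\sum_{j\ne i}\tau_j$. The generator $\sum_{j\ne i}L_j(a)$ preserves the functions of $(\tau_i,m_i)$. Because the sets $E_j^+$ have equal size, it acts on them in the same way for every $i$.

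Hence each of $R_ic_i$ and $R_i\kappa_i$ has the form $w(\tau_i,m_i)$ with $w$ independent of $i$. Define $\tilde V$ by

$$
\tilde V(m+1)-\tilde V(m-1)=w(1,m)-w(-1,m).
$$

Then $w(\tau_i,m_i)-\tilde V(\tau_i+m_i)$ is independent of $s_i$. Thus $W^{\rm sym}$ is invariant, and Theorem 1 gives the first assertion of Theorem 2.

### C. Exclusion of all other games

Suppose that $\mathcal B$ is infinite, and let $W$ be an invariant space. Decompose the costs into components,

$$
c_i=\text{const}+f_i(s_i)+\sum_{j\ne i}b_{ij}(s_j)+\sum_{j\ne i}H^0_{ij}(s_i,s_j).\tag{13}
$$

We have $X_i(0)=p_0f_i+p_1\sum_jH_{ij}^0$ and $X(0)\in\nabla W$. It follows that $H_{ij}^0=H_{ji}^0$ as functions on $E^N$, that $\sum_if_i\in W_1$, and that $H^0:=\sum_{i<j}H^0_{ij}\in W_2$.

For $H\in W_2$, let $H_{ij}$ be its component on $\{i,j\}$, and define

$$
G^i_{jk}=P_i(H_{ij}H_{ik}),\qquad E_{ij}=\{x\in E:\ H_{ij}|_{s_i=x}\not\equiv0\}.\tag{14}
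$$

We call $H$ *generic* if each $E_{ij}$ contains the corresponding set for every other element of $W_2$. The nongeneric elements lie in finitely many proper subspaces. For generic $H$, the graph with edges $\{ij:H_{ij}\ne0\}$ contains the graph of the game and is therefore connected.

**Lemma 1.** *If $H$ is generic, there is $\mu\ne0$ such that $G^i_{jk}=\mu H_{jk}\ne0$ for all distinct $i,j,k$.*

**Lemma 2.** *If $H$ is generic, then $H=\mu\sum_{i<j}\sigma_i\sigma_j$. The functions $\sigma_i(s_i)$ are two-valued and have a common law with mean zero and variance one.*

Lemma 1 follows from rule (R) at orders two and three (Appendices B and C). Lemma 2 requires order four (Appendix D).

There are only finitely many such functions $\sigma_i$ on $E$. A real vector space is not a finite union of proper subspaces, so $W_2$ is a single line. In particular, $H^0$ is a nonzero multiple of $\sum_{i<j}\sigma_i\sigma_j$. Appendix E determines the remaining terms.

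**Lemma 3.** *There are constants $h_0,b_0$ such that $f_i=h_0\sigma_i$ and $b_{ij}=b_0\sigma_j$ for all $i\ne j$.*

Finally, set $\tau_i=\operatorname{sign}\sigma_i$. Since the $\sigma_i$ have a common law, the sets $E_i^+$ have equal size, and $\sigma_i$ is the same affine function of $\tau_i$ for all $i$. Equation (13) therefore reduces to Eq. (12). This proves Theorem 2.

### D. Sharpness

*Five players are needed.* The mean-field Potts game with $N\le4$ has $\mathcal B=(0,\infty)$ for every $q$. To see this, define the type of a configuration as the partition formed by its occupation numbers. Let $W$ be the space of mean-zero functions of the type.

For $a\in\nabla W$, symmetry under permutations of players and of states shows that each of $R_ic_i$ and $R_i\kappa_i$ has the form $w(\nu,\nu_-)$. Here $\nu$ is the type of $\boldsymbol s$, $\nu_-$ is the type with player $i$ removed, and $w$ is independent of $i$. For $N=4$, the possible pairs $(\nu,\nu_-)$ are edges of the path

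$$
(4)-(3)-(31)-(21)-(211)-(111)-(1111)
$$

or the additional edge $(21)-(22)$. This graph is a tree, and for $N=2,3$ it is a path. Every function on the edges of a tree is a sum of functions of the two endpoints. Thus $w=\tilde V(\nu)+\tilde w(\nu_-)$, and $W$ is invariant. For $q\ge3$ and $J\ne0$, the Potts game therefore has reversible equilibria at all temperatures exactly when $N\le4$.

*Pair interactions are needed.* Let $E=\mathbb Z/q\mathbb Z$ and $c_i=F(s_1+\dots+s_N)$. On functions of the sum, $L_j$ and $\kappa_j$ do not depend on $j$. The mean-zero functions of the sum thus form an invariant space, for every $N$ and $F$.

*Exceptional temperatures occur.* Appendix F constructs a connected five-player game with Ising pair interactions for which $\mathcal B$ is finite and nonempty.

## IV. Conclusion

For the entropic control cost, a finite-player game has reversible stationary equilibria at every temperature or at finitely many. Among connected pair-interaction games with at least five players, the first property characterizes the mean-field Ising game. Detailed balance is thus universal for stationary MFG equilibria but exceptional in this class of finite games.

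We have not classified games with at most four players or with many-body interactions. We also do not claim that asymmetric equilibria of the mean-field Ising game, if there are any, are reversible. A natural next problem is to find how the entropy production of the Potts game scales with $N$.

## Appendix A: Proof of Theorem 1

*Fixed points.* Let $\varepsilon\ge0$, and let $\mathcal A$ be an affine subspace with $\Phi_\varepsilon(\mathcal A)\subset\mathcal A$. We claim that $\mathcal A$ contains a fixed point. Fix $a^0\in\mathcal A$. By Schaefer's theorem [13], it suffices to bound the solutions of

$$
a=t\Phi_\varepsilon(a)+(1-t)a^0,\qquad 0\le t\le1 .
$$

For such a solution put $u_i=R_i(a)(\varepsilon c_i-\kappa_i(a))$, so that $a_i=tQ_iu_i+(1-t)a_i^0$. At a maximum of $u_i$, we have $L_ju_i\le0$ and $\kappa_i>-1$. At a minimum, we have $L_ju_i\ge0$ and $a_i-a_i'\le2\|a^0\|_\infty$. Hence

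$$
-\varepsilon\|c_i\|_\infty-e^{2\|a^0\|_\infty}\le\gamma u_i\le\varepsilon\|c_i\|_\infty+1,
$$

which proves the claim. Taking $\mathcal A=\nabla W$ shows that statement 3 implies statement 2. Statement 2 trivially implies statement 1.

The only fixed point of $\Phi_0$ is $a=0$. Indeed, for a solution of Eq. (3), $\kappa_i\ge0$ at a maximum of $u_i$ and $\kappa_i\le0$ at a minimum. When $\varepsilon=0$, this gives $\max u_i\le0\le\min u_i$.

*Two cited results.* We use the following theorems. They are combined in a similar way, for a different purpose, in Ref. [14].

- The real field with exponentiation is o-minimal [15]: each definable subset of $\mathbb R$ is a finite union of points and intervals. Three standard consequences are needed [16]. The finite sets in a definable family have bounded size. Definable families of nonempty sets have definable selections. Right germs of definable functions at a point form a differential field with constants $\mathbb R$.
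- Ax's theorem (Ref. [12], Theorem 3): let $x_1,\dots,x_n$, $n\ge1$, lie in a differential field of characteristic zero with constants $C$, and be $\mathbb Q$-linearly independent modulo $C$. If $z_\nu\ne0$ and $Dz_\nu=z_\nu Dx_\nu$ for all $\nu$, then $C(x,z)$ has transcendence degree at least $n+1$ over $C$.

The sets $\mathcal B$ form a definable family with parameters $(r,c)$. This gives the uniform bound in Theorem 1.

*Statement 1 implies statement 3.* If $\mathcal B$ is infinite, it contains an interval. Choose a definable solution $a(\varepsilon)\in\mathcal G$ of Eq. (7) on the corresponding interval, and pass to germs at an interior point.

Modulo constants, the coordinates $a_i(\boldsymbol s)$ generate a finitely generated torsion-free abelian group. Choose integer combinations $x_1,\dots,x_n$ of the coordinates that form a basis of this group. Then

$$
a(\varepsilon)=a^0+\sum_\nu x_\nu(\varepsilon)w^\nu,
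$$

with a constant vector $a^0$ and integer vectors $w^\nu$. The space $\mathcal G$ is defined by linear equations with rational coefficients. The independence of the $x_\nu$ therefore gives $w^\nu\in\mathcal G$ and $a^0\in\mathcal G$. Put $\mathcal A=a^0+\operatorname{span}_{\mathbb R}\{w^\nu\}\subset\mathcal G$.

At the point $a^0+\sum_\nu t_\nu w^\nu$, every rate is a constant times a Laurent monomial in the $e^{t_\nu}$. By Cramer's rule, $X$ and $Y$ are rational functions of these exponentials, with denominators that do not vanish on $\mathcal A$.

Let $z_\nu=e^{x_\nu}$. Equation (7) shows that $x_\nu\in\mathbb R(\varepsilon,z)$. By Ax's theorem, the $n+1$ germs $\varepsilon,z_1,\dots,z_n$ are algebraically independent over $\mathbb R$. This also holds trivially if $n=0$.

Let $\ell$ be a linear form vanishing on all $w^\nu$. Along the curve,

$$
\ell(a^0)=\varepsilon\,\ell(X)-\ell(Y).
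$$

This is a rational relation between $\varepsilon$ and $z$, so it is an identity. Therefore $\Phi_\varepsilon(\mathcal A)\subset\mathcal A$ for every real $\varepsilon$.

In particular, $\mathcal A$ contains a fixed point of $\Phi_0$, which must be $0$. Thus $\mathcal A=\nabla W$ for a linear space $W$. Taking $\varepsilon=0$ and $\varepsilon=1$ shows that $W$ is invariant. ∎

## Appendix B: Identities from orders two and three

Take $V=H\in W_2$ in Eq. (8), so that $a_i=\sum_jH_{ij}$ and $y_i^{(1)}=p_1a_i$. By induction, $y_i^{(n)}$ is a sum of terms that each involve at most $n$ spins other than $s_i$. In this Appendix, $i,j,k,l$ are distinct.

*Order two.* Equation (10) gives

$$
Z_i^{(2)}=\tfrac12(1+P_i)a_i^2-p_1\sum_{j\ne i}(1+P_j)(a_jH_{ij}).\tag{B1}
$$

Put $T^i=Q_i(H_{ij}H_{ik})$, and define $T^j,T^k$ likewise. The component of $Z_i^{(2)}$ on $\{i,j,k\}$ is $T^i-p_1(T^j+T^k)$. Rule (R) gives $(1+p_1)(T^i-T^j)=0$. Hence

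$$
T_{ijk}:=Q_i(H_{ij}H_{ik})=H_{ij}H_{ik}-G^i_{jk}\quad\text{is symmetric in }i,j,k.\tag{B2}
$$

The corresponding component of $y_i^{(2)}$ is $\omega_1T_{ijk}$, where $\omega_1=p_2(1-2p_1)$. The degree-two components of Eq. (B1) give an element $\tilde H\in W_2$, with

$$
\tilde H_{ij}=(\tfrac12-p_1)Q_iQ_jH_{ij}^2-2p_1\sum_{k\ne i,j}G^k_{ij}.\tag{B3}
$$

*Order three.* For $A=\{i,j,k,l\}$, define

$$
S^i=Q_i(H_{ij}H_{ik}H_{il}),\qquad M^i=H_{ij}G^i_{kl}+H_{ik}G^i_{jl}+H_{il}G^i_{jk},
$$

and

$$
\Pi_{ij|kl}=Q_k(T_{ijk}H_{kl})=Q_jQ_k(H_{ij}H_{jk}H_{kl})=Q_j(H_{ij}T_{jkl}).
$$

The three expressions show that $\Pi_{ij|kl}$ depends only on the splitting of $A$ into two pairs. Let $\Pi$ be its sum over the three splittings. By Eq. (B2),

$$
\Pi_{ij|kl}=S^i-H_{ij}G^i_{kl},\qquad \Pi=3S^i-M^i.\tag{B4}
$$

The terms $\kappa^{(3)}$, $L^{(2)}y^{(1)}$, and $L^{(1)}y^{(2)}$ contribute, in this order,

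$$
(Z_i^{(3)})_A=(S^i+M^i)-p_1\sum_{m\in A\setminus\{i\}}(S^m+M^m)-2\omega_1\Pi .
$$

By (R), $S^i+M^i$ is independent of $i\in A$. By Eq. (B4), so is $S^i$, and therefore

$$
H_{ij}G^i_{kl}=H_{ij}G^j_{kl}=H_{kl}G^k_{ij}=H_{kl}G^l_{ij}.\tag{B5}
$$

## Appendix C: Proof of Lemma 1

Neighbors and degrees refer to the graph of $H$. Let $U_{ij}$ be the span of the functions of $s_i$ obtained by fixing $s_j$ in $H_{ij}$. Then $G^i_{jk}=0$ if and only if $U_{ij}\perp U_{ik}$.

By Eq. (B2), $T_{ijk}$ lies in $U_{ij}\cap U_{ik}$ as a function of $s_i$. So $G^i_{jk}=0$ implies $T_{ijk}=0$, and then $H_{ij}H_{ik}=0$. Consequently,

$$
G^i_{jk}=0\iff E_{ij}\cap E_{ik}=\emptyset.\tag{C1}
$$

We say that there is an *overlap at $i$* if some $G^i_{jk}$ is nonzero.

### 1. There is an overlap

Suppose there is none. Then $H_{ij}H_{ik}=0$ whenever $j\ne k$. Put $d_{ij}=P_jH_{ij}^2$, $d_{ii}=0$, and $n_{ij}=\langle H_{ij}^2\rangle$. The function $d_{ij}(s_i)$ is positive on $E_{ij}$ and zero elsewhere. Equation (B1) gives

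$$
g_{ij}:=Q_jy_i^{(2)}=p_1\big[(\tfrac12-p_1)(H_{ij}^2-d_{ij})+\tfrac12(d_{ji}-n_{ij})\big].
$$

Up to terms that are independent of $s_i$ or depend only on $s_i$,

$$
Z_i^{(3)}=\sum_{l\ne i}\Big[\big(\tfrac16-\tfrac{p_1}2\big)H_{il}^3+\tfrac12H_{il}\sum_m(d_{mi}-p_1d_{ml})-p_1a_ld_{il}-(1+P_l)(a_lg_{il})\Big].\tag{C2}
$$

Let $j$ and $k$ be distinct neighbors of $i$. Multiply Eq. (C2) by $H_{ij}$, average over all spins except $s_k$, and apply $Q_k$. This operation sees only the component on $\{i,j,k\}$. In the last two terms, any part involving all three spins contains the factor $H_{jk}$, and $H_{ij}H_{jk}=0$. The result is therefore $\frac12n_{ij}Q_k(d_{ki}-p_1d_{kj})$.

The same operation on $Z_j^{(3)}$ gives $\frac12n_{ij}Q_k(d_{kj}-p_1d_{ki})$. By (R), $d_{ki}-d_{kj}$ is constant. These two nonnegative functions have disjoint supports, and $d_{ki}\neq0$. Hence $d_{ki}$ is a positive constant and $E_{ki}=E$, so $k$ has degree one.

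Thus every neighbor of a vertex of degree at least two is a leaf, and the graph is a star. Let $i$ be its center, so that $d_{ji}=n_{ij}$ for every leaf $j$. Fix a leaf $j$, and put $n=n_{ij}$, $\bar n=\sum_kn_{ik}>n$, $D=\langle d_{ij}^2\rangle$, and $K=\langle H_{ij}^4\rangle$. Equation (C2) gives

$$
\begin{aligned}
\langle H_{ij}Z_i^{(3)}\rangle&=(\tfrac16-\tfrac{p_1}2)K+\tfrac12(n\bar n-p_1D)-p_1D-p_1(\tfrac12-p_1)(K-D),\\
\langle H_{ij}Z_j^{(3)}\rangle&=(\tfrac16-\tfrac{p_1}2)K+\tfrac12(D-p_1n\bar n)-p_1n^2-p_1(\tfrac12-p_1)(K-n^2)-\tfrac{p_1}2(D-n^2).
\end{aligned}
$$

These are equal by (R), so

$$
(1+p_1)(n\bar n-D)=2p_1^2(D-n^2).
$$

It follows that $D<n\bar n$. The Cauchy–Schwarz inequality gives $n^2\le D|E_{ij}|/q$, so $|E_{ij}|/q>n_{ij}/\bar n$. Summing over the leaves yields $\sum_j|E_{ij}|>q$. This contradicts the disjointness of the sets $E_{ij}$.

### 2. There is an overlap at a vertex of degree at least three

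Let $G^i_{kl}\ne0$. We first show that there is an overlap at $k$. Otherwise, for $x\in E_{ki}$, every $H_{km}$ with $m\ne i$ vanishes at $s_k=x$. By genericity, so does $\tilde H_{kl}$. Equation (B3) then reads

$$
2p_1G^i_{kl}\big|_{s_k=x}=-(\tfrac12-p_1)Q_lP_kH_{kl}^2 .
$$

Thus $G^i_{kl}$ is the same function of $s_l$ for all $s_k\in E_{ki}$, and it vanishes for the other values of $s_k$. Since $P_kG^i_{kl}=0$, it is zero, a contradiction. The same argument gives an overlap at $l$.

If overlaps occurred only at vertices of degree two, connectedness would now force the graph to be a cycle. Let $k,l$ be the neighbors of a vertex $i$ with an overlap. Since $N\ge5$, they are not adjacent and have no other common neighbor. Then $H_{kl}=0$ but $\tilde H_{kl}=-2p_1G^i_{kl}\ne0$, contradicting genericity.

### 3. Propagation

Call a set of vertices *full* if $G^i_{jk}\ne0$ for all distinct $i,j,k$ in it. Suppose that $G^i_{kl}\ne0$ and that $j$ is a third neighbor of $i$. Equation (B5) is then an equality of nonzero tensor products. So, for some $\mu\ne0$,

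$$
G^i_{kl}=G^j_{kl}=\mu H_{kl}\ne0,\qquad G^k_{ij}=G^l_{ij}=\mu H_{ij}.\tag{C3}
$$

The second relation implies $U_{ij}\subset U_{ik}\cap U_{il}$, so $G^i_{jk}\ne0$ and $G^i_{jl}\ne0$. Repeating the argument for the other two splittings shows that $\{i,j,k,l\}$ is full.

By part 2, a full set of size four exists. Extend it to a maximal full set $C$. If $j\notin C$ were adjacent to some $i\in C$, then $\{i,j,k,l\}$ would be full for all distinct $k,l\in C\setminus\{i\}$. This would make $C\cup\{j\}$ full. Hence $C=[N]$.

Equation (C3) now gives $G^i_{kl}=\mu_{kl}H_{kl}$ for every $i\ne k,l$, with $\mu_{kl}=\mu_{ij}$ for disjoint pairs. When $N\ge5$, two intersecting pairs are both disjoint from a third pair. All $\mu_{kl}$ are therefore equal. ∎

## Appendix D: Proof of Lemma 2

### 1. Reduction to a common vector spin

Rescale $H$ so that $\mu=1$. Regard $H_{ij}$ as the kernel of an operator from functions of $s_j$ to functions of $s_i$, with adjoint $H_{ji}$. Lemma 1 states that $H_{ji}\circ H_{ik}=H_{jk}$ for distinct indices.

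The operator $e_i=H_{ij}\circ H_{ji}$ is independent of $j$, because

$$
H_{ij}\circ H_{ji}=H_{ik}\circ H_{kj}\circ H_{ji}=H_{ik}\circ H_{ki}.
$$

Also $e_i\circ H_{ij}=H_{ik}\circ H_{ki}\circ H_{ij}=H_{ij}$. Thus $e_i$ is the orthogonal projection onto a space $U_i$ of mean-zero functions. The operator $H_{ij}$ maps $U_j$ isometrically onto $U_i$ and vanishes on $U_j^\perp$.

Choose an orthonormal basis $\sigma_1^1,\dots,\sigma_1^d$ of $U_1$, and put $\sigma_i^a=H_{i1}\sigma_1^a$ for $i\neq1$. Then

$$
H_{ij}=\sum_a\sigma_i^a\sigma_j^a,\qquad T_{ijk}=\sum_{a,b}Q_i(\sigma_i^a\sigma_i^b)\,\sigma_j^a\sigma_k^b .
$$

The symmetry (B2) implies that $Q_i(\sigma_i^a\sigma_i^b)\in U_i$, and that $\langle\sigma_i^a\sigma_i^b\sigma_i^c\rangle$ is independent of $i$. So the spaces $\mathbb R\oplus U_i$ are algebras under pointwise multiplication, and $\sigma_i^a\mapsto\sigma_j^a$ is an isomorphism preserving averages. All moments of the vectors $\sigma_i$ agree, and hence so do their laws.

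We identify the $U_i$ with one Euclidean space $U$. We write $Q$ for centering, and $x(j)$ for $x\in U$ viewed as a function of $s_j$.

### 2. The five-spin component

For distinct players $i,j_1,\dots,j_n$, define the multilinear form

$$
\Psi_n(z;x_1,\dots,x_n)=\Big\langle y_i^{(n)}\,z(i)\prod_{k=1}^nx_k(j_k)\Big\rangle .
$$

We evaluate it using Eq. (8). The term $\kappa_i^{(n)}$ contributes $p_n\langle z\,\mathbb E'\prod_k(x_k-x_k')\rangle$.

A term of $L_j^{(m)}y_i^{(n-m)}$ contributes only if it involves all $n+1$ spins. This requires $j=j_l$ for some $l$. It also requires the $m$ factors $a_j-a_j'$ to supply $m$ distinct new spins, indexed by a set $B\subset\{1,\dots,n\}\setminus\{l\}$. Averaging over these spins cancels the $m!$ in Eq. (9) and leaves $\prod_{k\in B}(x_k-x_k')$ at site $j$. Exchanging $s_j$ and $s_j'$ in the term containing $f'$, we obtain $p_n\Psi_{n-m}$, with the arguments in $B$ removed and $x_l$ replaced by

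$$
\mathbb E'\Big[\big((-1)^mx_l'-x_l\big)\prod_{k\in B}(x_k-x_k')\Big]\in U.\tag{D1}
$$

By induction, $\Psi_n$ is independent of the chosen players and symmetric in $x_1,\dots,x_n$.

Define $F_n:U\to U$ by $\Psi_n(z;x,\dots,x)=\langle zF_n(x)\rangle$, and put $m_k=\langle x^k\rangle$. The recursion becomes

$$
F_n(x)=p_n\Big[Q\,\mathbb E'(x-x')^n+\sum_{m=1}^{n-1}\binom nm\,dF_{n-m}(x)[\xi_m]\Big],
$$

where $dF(x)[\xi]$ is the directional derivative. By Eq. (D1),

$$
\xi_1=-Qx^2,\qquad\xi_2=-Qx^3-3m_2x,\qquad\xi_3=-Qx^4-2m_3x .
$$

Successive substitution gives $F_1=p_1x$, $F_2=\omega_1Qx^2$, and $F_3=\omega_2Qx^3+3\omega_3m_2x$, with

$$
\omega_2=p_3(1-3p_1-6\omega_1),\qquad\omega_3=p_3(1-3p_1+2\omega_1).
$$

The four terms of $F_4/p_4$ are

$$
\begin{aligned}
Q\,\mathbb E'(x-x')^4&=Qx^4+6m_2Qx^2-4m_3x,\\
4\,dF_3[\xi_1]&=-12\omega_2Qx^4+12(\omega_2-\omega_3)m_2Qx^2-24\omega_3m_3x,\\
6\,dF_2[\xi_2]&=-12\omega_1Qx^4-36\omega_1m_2Qx^2+12\omega_1m_3x,\\
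4\,dF_1[\xi_3]&=-4p_1Qx^4-8p_1m_3x .
\end{aligned}
$$

Since $N\ge5$, rule (R) applies to a set of five players and makes $\Psi_4$ symmetric in all five arguments. Hence $F_4$ is a gradient vector field on $U$.

Now $Qx^4$ is the gradient of $m_5/5$, and $3m_2Qx^2+2m_3x$ is the gradient of $m_2m_3$. Modulo these gradients, $F_4/p_4$ equals $4\Lambda m_3x$, where

$$
\Lambda=-2-2p_1+9\omega_1-2\omega_2-4\omega_3=-\frac{2\gamma^3+11\gamma^2+10\gamma+31}{(\gamma+1)(\gamma+2)(\gamma+3)}.
$$

This number is nonzero for every $\gamma>0$. The Jacobian of $m_3x$, namely $\xi\mapsto m_3\xi+3\langle\xi\,Qx^2\rangle x$, must therefore be symmetric. So $Qx^2$ is a multiple of $x$ for every $x\in U$.

Each $x\in U$ thus satisfies a quadratic equation and takes at most two values. If the vector $\sigma_i$ took three values, some linear combination of its entries would too. Hence it takes two values. Its covariance matrix is the identity, so $d=1$. ∎

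## Appendix E: Proof of Lemma 3

Let $H=\sum_{i<j}\sigma_i\sigma_j$. The $\sigma_i$ never vanish, and $\sigma_i^2=1+C\sigma_i$ with a common constant $C$.

If $C=0$, the $\sigma_i$ are uniform signs. For $a_j=\sigma_j\phi_j$ with $\phi_j$ independent of $s_j$, and for a multilinear polynomial $F$ in these signs, Eq. (10) then becomes

$$
\kappa_j^{(2)}=\phi_j^2,\quad\kappa_j^{(3)}=\tfrac23\sigma_j\phi_j^3,\quad L_j^{(1)}F=-2\phi_j\partial_jF,\quad L_j^{(2)}F=-2\phi_j^2\sigma_j\partial_jF,\tag{E1}
$$

where $\partial_j=\partial/\partial\sigma_j$. In particular, $L_j^{(1)}$ does not raise the degree when $\phi_j$ is affine.

*The terms $f_i$.* Let $\sum_ig_i(s_i)$ be any element of $W_1$, and take $V=H+\zeta\sum_ig_i$. The part of $(Z_i^{(2)})_{\{i,j\}}$ linear in $\zeta$ is

$$
Q_i(g_i\sigma_i)\sigma_j-p_1\sigma_iQ_j(g_j\sigma_j).
$$

Rule (R) gives $Q_i(g_i\sigma_i)=\nu\sigma_i$ with a common constant $\nu$. So $g_i$ is a mean-zero function of $\sigma_i$. Thus $g_i=h_i\sigma_i$, with $Ch_i=\nu$. If $C\ne0$, the $h_i$ are equal.

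If $C=0$, take $\zeta=1$ and use Eq. (E1) with $\phi_i=h_i+\sum_{j\ne i}\sigma_j$. Then $y_i^{(2)}$ has degree at most two, and the coefficient of $\sigma_i\sigma_j\sigma_k$ in $Z_i^{(3)}$ is $4[h_i-p_1(h_j+h_k)]$. Again the $h_i$ are equal. Hence $W_1\subset\mathbb R\sum_i\sigma_i$, and in particular $f_i=h_0\sigma_i$.

*The terms $b_{ij}$.* Removing these terms from Eq. (13) leaves a mean-field Ising game. For that game $W^{\rm sym}$ is invariant and contains $H$. Since $X$ is linear in the costs, the functions

$$
w_i(t)=R_i(t\nabla H)\sum_{j\ne i}b_{ij}=\sum_{n\ge0}t^nw_i^{(n)}
$$

satisfy $(Q_iw_i(t))_i\in\nabla(W+W^{\rm sym})$. In $W+W^{\rm sym}$, the parts of degree one and two are multiples of $\sum_i\sigma_i$ and $H$, respectively.

We have $w_i^{(0)}=p_1\sum_jb_{ij}$ and, with $a=\nabla H$,

$$
w_i^{(1)}=-p_1R_i(0)\sum_{j\ne i}(1+P_j)(a_jb_{ij}).
$$

Its component on $\{i,j\}$ is $-p_1^2\sigma_iQ_j(\sigma_jb_{ij})$. So $Q_j(\sigma_jb_{ij})=\nu'\sigma_j$ with a common constant $\nu'$. As above, $b_{ij}=\eta_{ij}\sigma_j$ and $C\eta_{ij}=\nu'$. This settles the case $C\ne0$.

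Let $C=0$. Then $w_i^{(1)}$ has degree at most one, and its component on $\{i\}$ is $-2p_0p_1\sigma_i\sum_j\eta_{ij}$. The row sums of $\eta$ are therefore equal. By Eq. (E1), the coefficient of $\sigma_i\sigma_j\sigma_k$ in $w_i^{(2)}$ is $-4p_1p_2(\eta_{ij}+\eta_{ik})$. Hence

$$
\eta_{ij}+\eta_{ik}=\eta_{ji}+\eta_{jk}.
$$

Summing over $k\ne i,j$ gives $(N-3)(\eta_{ij}-\eta_{ji})=0$. So $\eta$ is symmetric and $\eta_{ik}=\eta_{jk}$. All $\eta_{ij}$ are therefore equal. ∎

## Appendix F: An exceptional temperature

Take $E=\{\pm1\}$, players $0,1,\dots,4$, and $c_i=s_i\phi_i$ with $\phi_i=\sum_{j\ne i}J_{ij}s_j$. For distinct $l,m\in\{1,2,3,4\}$, let

$$
2J_{l0}=x,\qquad 2J_{0l}=x+\zeta,\qquad 2J_{lm}=y .
$$

At $\varepsilon=\gamma=1/\delta$, Eq. (3) reads

$$
u_i=c_i+\delta\Big[-\kappa_i+\sum_{j\ne i}L_ju_i\Big].
$$

For bounded couplings and small $\delta$, the implicit function theorem gives a locally unique analytic solution. It inherits the symmetries of the game, namely the global spin flip and the permutations of players $1,\dots,4$.

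By Eq. (5), this solution is reversible if and only if $\chi_2=\chi_4=0$. Here $\chi_2$ and $\chi_4$ are the coefficients of $s_0s_1$ and $s_0s_1s_2s_3$ in $u_0-u_1$. Since $\chi_2=\zeta/2+O(\delta)$, the first condition determines $\zeta=\zeta(\delta,x,y)=O(\delta)$.

The ratio $\chi_4/\delta$ is analytic. At $\zeta=0$, the coefficient of $\delta$ in $u_i$ is

$$
\tfrac12-\tfrac12\sum_je^{2s_j\phi_j}+\tfrac12\sum_{j\ne i}(1-2J_{ij}s_is_j)e^{2s_j\phi_j}.
$$

The first two terms are common to all players. The part of the last term that is odd in $s_i$ equals

$$
\tfrac12\sum_{j\ne i}\psi(2J_{ij})\,s_is_j\exp\Big(2s_j\sum_{k\ne i,j}J_{jk}s_k\Big),
$$

where $\psi(t)=\sinh t-t\cosh t=-t^3/3+O(t^5)$. Therefore

$$
\frac{\chi_4}{\delta}\Big|_{\delta=\zeta=0}=\tfrac16\,x(x^2-y^2)(x^2-2y^2)+O\big((|x|+|y|)^6\big).
$$

Fix a small $y>0$. This expression is negative at $x=6y/5$ and positive at $x=2y$. The signs persist for small $\delta>0$ with $\zeta=\zeta(\delta,x,y)$. Some intermediate $x$ then gives a reversible equilibrium, so $\mathcal B\ne\emptyset$.

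Since $|J_{10}|\ne|J_{12}|$, the game is not a mean-field Ising game. By Theorem 2, $\mathcal B$ is finite. ∎
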